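# Exact stability laws for separable joint choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint choice is separable on a set of dimensions if what is selected there does not depend on what is offered elsewhere. Carpentiere, Giarlotta, Petralia and Sudano state that this property passes to unions, and prove that it passes to intersections on rich domains. We determine all implications of this kind, for every finite menu domain, every family of premises, and every bound $k$ on the number of selected alternatives. The answer is a connectivity condition involving groups of at most $\rho(k)$ dimensions, where $\rho(1)=1$, $\rho(2)=2$, and $\rho(k)=k-1$ for $k\ge3$. For stochastic choices with supports of size at most $k$, the threshold is $1+\lfloor\log_2k\rfloor$. In particular, the union law holds for single-valued choices, but can fail already for $k=2$. On complete domains, we describe the possible families of separable sets of arbitrary, single-valued, and utility-maximizing choices. On the same domains, we find all families of tests that certify separability, show that $O(k)$ random tests detect a violation with constant probability, and determine for $k\ge2$ when the rationalizability of a separable choice can be checked on fewer dimensions.

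## Introduction

An agent who selects bundles may treat some groups of dimensions independently of the others. Carpentiere, Giarlotta, Petralia and Sudano (2025), henceforth CGPS, express this idea without reference to preferences. They call a joint choice *$S$-separable* if the selection in the dimensions of $S$ is determined by the options available in those dimensions. Since there are exponentially many sets $S$, it matters which instances of separability follow from which.

The central result of CGPS, their Theorem 1, gives two such laws. It states that $S$-separability and $T$-separability imply $(S\cup T)$-separability. It also states that they imply $(S\cap T)$-separability when the domain satisfies a sufficient condition, called *menus betweenness*.

We replace these two laws by a complete characterization. Fix any finite domain, any family $\mathscr S$ of sets of dimensions, any further set $R$, and any bound $k\le\infty$ on the size of choice sets. Our Theorem 1 gives a necessary and sufficient condition for separability on the members of $\mathscr S$ to force separability on $R$. It covers stochastic choices as well.

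For intersections, the exact condition is a form of connectivity, which is much weaker than menus betweenness. For unions, the statement of CGPS needs a correction: it is true for single-valued choices and false for general ones. The union law turns out to be the first level of a hierarchy. On a complete domain, separability on all proper subsets of a nonempty proper set $R$ of dimensions forces $R$-separability exactly when $|R|>\rho(k)$.

We then turn to tests. On complete domains, and on some domains with only one more menu than there are dimensions, we characterize the families of sets that certify full separability. We also show that the optimal number of randomized tests, for a fixed error probability, has order $\min\{\rho(k),n-1\}$, where $n$ is the number of dimensions. For single-valued choices, seventeen random tests detect a violation with probability above $99\%$, whatever the value of $n$.

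Finally, we prove converses on complete domains. The families of separable sets are exactly the families that contain the two trivial sets and are closed under intersection. Each of them arises from maximizing a partial order, and even a semiorder if the sets of items are suitably chosen. For single-valued choices, and for utility maximization with ties, closure under union is the only further restriction.

### Relation with literature

The closest work is CGPS, whose results we cite from the version of April 2025. The framework is theirs, as is the idea of testing separability through *selective families*, whose minimum size they compute by Sperner's theorem. Our chains of menus extend the two-step argument in their proof of the intersection law. In two dimensions, stochastic separability in our sense is the *marginality* condition of Chambers, Masatlioglu and Turansick (2024); see also Kashaev, Plávala and Aguiar (2024). In physics it is called no-signalling.

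Several tools come from other areas. Connectivity of the support governs the intersection axiom of conditional independence (Fink, 2011; Peters, 2015). Tate and Grochow (2025) study the recovery of a set from its projections. The unit-vector example in Lemma 1 and the hitting-set argument in Theorem 6 both appear there. The stochastic part of Lemma 1 is a version of the classical bound on null designs (Frankl and Pach, 1983). Our deterministic tests correspond to the cover-free families of Kautz and Singleton (1964), and our random tests use the standard random design of group testing.

For preferences, Bradley, Hodge and Kilgour (2005) show that separable sets are closed under intersection but not under union. Describing the families that occur is known as the *admissibility problem* (Hodge and TerHaar, 2008; Bjorkman, Gravelle and Hodge, 2018). Beveridge and Calaway (2018, 2020) realize tree-shaped families, and announce the same for families closed under union and intersection. Theorems 4 and 5 answer the corresponding question for choices. They make no claim about separability of preferences, which is a different property.

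Section 1 fixes the setting. Section 2 proves the characterization. Section 3 applies it to tests. Section 4 contains the converses and the results on rationalizability. Section 5 concludes.

## 1. Choice separability

### Joint choices

Let $Q=\{1,\dots,n\}$, with $n\ge2$, be the set of dimensions. We use the following notation.

- $X_q$ is a finite set of at least two *items*, for each $q\in Q$.
- For $S\subseteq Q$, we put $-S=Q\setminus S$ and $X_S=\prod_{q\in S}X_q$. The elements of $X_Q$ are *alternatives*.
- A *menu* is a product $A=\prod_{q\in Q}A_q$, with $\varnothing\ne A_q\subseteq X_q$.
- $\pi_S$ is the projection on the dimensions in $S$. We write $x_S=\pi_S(x)$ and $A_S=\pi_S(A)$.
- Two menus $A,B$ *agree on $S$* if $A_S=B_S$.
- A dimension $q$ is *active* in $A$ if $|A_q|\ge2$.
- A *domain* $\mathfrak M$ is a nonempty family of menus. It is *complete* if it contains all menus.

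**Definition 1.** A *joint choice* on $\mathfrak M$ assigns a nonempty set $c(A)\subseteq A$ to each $A\in\mathfrak M$. It is *complete* if $\mathfrak M$ is complete. For $k\in\{1,2,\dots,\infty\}$, it is *$k$-valued* if $|c(A)|\le k$ for all $A\in\mathfrak M$.

Thus $k=1$ gives single-valued choices, and $k=\infty$ imposes no restriction.

A *stochastic joint choice* assigns instead a probability distribution $c(A)$ on $A$. In this case $\pi_Sc(A)$ denotes the marginal distribution, and *$k$-valued* means that all supports have size at most $k$. Choices are deterministic unless we say otherwise.

### Separability

**Definition 2 (CGPS).** A joint choice $c$ on $\mathfrak M$ is *$S$-separable* if $\pi_Sc(A)=\pi_Sc(B)$ whenever $A,B\in\mathfrak M$ agree on $S$. It is *separable* if this holds for all $S\subseteq Q$.

We apply the same definition to stochastic choices. Let $\operatorname{Sep}(c)$ be the family of all $S$ for which $c$ is $S$-separable. It always contains $\varnothing$ and $Q$. Given a family $\mathscr S$ of subsets of $Q$, we call $c$ *$\mathscr S$-separable* if $\mathscr S\subseteq\operatorname{Sep}(c)$.

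**Counterexample 1 (Failure of the union law).** Let $n=3$ and $X_q=\{0,1\}$ for all $q$. Put $c(A)=A$ for every menu, except that
$$c\big(\{0,1\}\times\{0,1\}\times\{0\}\big)=\{(0,0,0),(1,1,0)\}.$$
Since $\pi_qc(A)=A_q$ for all $A$ and $q$, the choice is separable on every singleton. It is not $\{1,2\}$-separable: replacing $\{0\}$ by $\{1\}$ in the displayed menu enlarges the projection of the choice set from two pairs to four.

Hence Theorem 1(i), Corollary 1 and Theorem 3 of CGPS do not hold for all multivalued choices. The argument for unions recovers $\pi_{S\cup T}c(A)$ from $\pi_Sc(A)$ and $\pi_Tc(A)$. This is valid for a single point, but not for an arbitrary set.

## 2. Exact stability of separability

We first determine how many dimensions are needed to tell two choice sets apart. We then prove the main theorem and derive its consequences.

### Choice sets and their projections

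Consider a product of $m\ge1$ finite sets. Two distinct nonempty subsets of it are *twins* if they have the same projection on every proper subset of the $m$ dimensions. Twin probability distributions are defined in the same way, using marginals. Put
$$
\rho(k)=\begin{cases}k&\text{if }k\le2,\\ k-1&\text{if }k\ge3,\end{cases}
\qquad\qquad
\rho^*(k)=1+\lfloor\log_2k\rfloor,
$$
with $\rho(\infty)=\rho^*(\infty)=\infty$.

**Lemma 1.**

*(i) If a product of $m$ sets contains twins of size at most $k$, then $m\le\rho(k)$. Conversely, $\{0,1\}^m$ contains such twins whenever $1\le m\le\rho(k)$.*

*(ii) The same holds for twin distributions with supports of size at most $k$, with $\rho^*$ in place of $\rho$.*

*Proof.* (i) Let $C,C'$ be twins of size at most $k<\infty$. By symmetry, assume there is $x\in C'\setminus C$. For each dimension $i$, the projections that omit $i$ coincide. So $C$ contains a point $y^i$ that differs from $x$ exactly in dimension $i$. These points are distinct, whence $m\le k$.

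It remains to exclude $m=k\ge3$. In that case $C=\{y^1,\dots,y^m\}$. Since $x\in C'$ and $|C'|\le m$, some $y^i$ is not in $C'$. Fix $j\ne i$. The argument above, with the roles of $C$ and $C'$ exchanged, gives $z\in C'$ that differs from $y^i$ exactly in dimension $j$. Then $z$ differs from $x$ in both $i$ and $j$, whereas no point of $C$ does. So the projections on the proper subset $\{i,j\}$ differ, a contradiction.

For the converse, use $\{0\}$ and $\{1\}$ if $m=1$, and use $\{00,11\}$ and $\{01,10\}$ if $m=2$. If $3\le m\le k-1$, let $C$ consist of the $m$ unit vectors, and let $C'=C\cup\{0\}$. Any projection that omits dimension $i$ identifies $0$ with the $i$-th unit vector, so these sets are twins.

(ii) The difference $f=\mu-\mu'$ of twin distributions is nonzero. It sums to zero along every line obtained by fixing all coordinates but one. We claim that any such function is positive at $2^{m-1}$ points at least.

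This is clear for $m=1$. For $m>1$, consider the line in the last dimension through a point where $f\ne0$. It contains a second such point. So $f$ is nonzero on two of the slices obtained by fixing the last coordinate, and the induction hypothesis applies to each. This proves the claim.

It follows that $k\ge2^{m-1}$, that is, $m\le\rho^*(k)$. Conversely, the uniform distributions on the even and on the odd vectors of $\{0,1\}^m$ are twins with supports of size $2^{m-1}$. ∎

### Characterization

The next notion describes how information about a group of dimensions passes from one menu to another.

**Definition 3.** Fix a domain $\mathfrak M$, a family $\mathscr S$, and a nonempty set $N\subseteq Q$. Two menus $A,B\in\mathfrak M$ are *$N$-linked* if there is a sequence
$$A=E^0,\ E^1,\ \dots,\ E^\ell=B\qquad(\ell\ge0)$$
in $\mathfrak M$ such that any two consecutive menus agree on some member of $\mathscr S$ that contains $N$.

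The member of $\mathscr S$ may change from step to step. Being $N$-linked is an equivalence relation, and it does not refer to any choice.

**Theorem 1.** *For any domain $\mathfrak M$, any family $\mathscr S$, any $R\subseteq Q$, and any $k\in\{1,2,\dots,\infty\}$, the following are equivalent:*

*(i) every $k$-valued $\mathscr S$-separable joint choice on $\mathfrak M$ is $R$-separable;*

*(ii) whenever $A,B\in\mathfrak M$ agree on $R$, they are $N$-linked for every nonempty set $N\subseteq R$ of at most $\rho(k)$ dimensions, all active in $A$.*

*The same equivalence holds for stochastic joint choices, with $\rho^*$ in place of $\rho$.*

*Proof.* (ii)$\Rightarrow$(i): Let $c$ be $k$-valued and $\mathscr S$-separable. Suppose that $A,B\in\mathfrak M$ agree on $R$, but $\pi_Rc(A)\ne\pi_Rc(B)$. Take an inclusion-minimal $N\subseteq R$ such that
$$\pi_Nc(A)\ne\pi_Nc(B).\tag{1}$$
Then $N$ is nonempty, and the two sides of (1) are twins. Lemma 1 gives $|N|\le\rho(k)$.

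Every $q\in N$ is active in $A$. Otherwise $A_q=B_q=\{a\}$, and both sides of (1) are obtained by appending $a$ to their common projection on $N\setminus\{q\}$.

By (ii), the menus $A$ and $B$ are $N$-linked. Each step of a linking sequence preserves $\pi_Sc(\cdot)$ for some $S\supseteq N$, and so it preserves $\pi_Nc(\cdot)$. This contradicts (1).

(i)$\Rightarrow$(ii): Suppose that $A,B,N$ violate (ii). The dimensions in $N$ are active, so Lemma 1 provides twins $C,C'\subseteq A_N$ of size at most $k$.

For every $q$ and every nonempty $Y\subseteq X_q$, fix an item $d_q(Y)\in Y$. For $E\in\mathfrak M$, define $\varphi_E\colon A_N\to E$ by
$$
\varphi_E(x)_q=\begin{cases}x_q&\text{if }q\in N\text{ and }E_q=A_q,\\ d_q(E_q)&\text{otherwise.}\end{cases}
$$
Now define a $k$-valued joint choice by
$$
c(E)=\begin{cases}\varphi_E(C)&\text{if }E\text{ is }N\text{-linked to }A,\\ \varphi_E(C')&\text{otherwise.}\end{cases}
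$$

Let $E,F\in\mathfrak M$ agree on some $S\in\mathscr S$. Then $\pi_S\circ\varphi_E=\pi_S\circ\varphi_F$, and this common map depends only on the coordinates in $N\cap S$. There are two cases.

- If $N\subseteq S$, then $E$ and $F$ are $N$-linked, so the same twin is used for both.
- If $N\not\subseteq S$, then $C$ and $C'$ have the same projection on $N\cap S$, so they have the same image under the common map.

In both cases $\pi_Sc(E)=\pi_Sc(F)$. Thus $c$ is $\mathscr S$-separable. On the other hand, $A_N=B_N$ gives
$$\pi_Nc(A)=C\ne C'=\pi_Nc(B).$$
Since $N\subseteq R$, the choice is not $R$-separable.

For stochastic choices, use Lemma 1(ii), and read all images as push-forward distributions. Both arguments are otherwise unchanged. ∎

### Unions and intersections

Menus betweenness with respect to $S$ and $T$ is the following requirement: if $A,B\in\mathfrak M$ agree on $S\cap T$, then some $E\in\mathfrak M$ agrees with $A$ on $S$ and with $B$ on $T$. It thus asks for a chain of two steps. The exact condition allows chains of any length.

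**Corollary 1.** *Fix $\mathfrak M$, $k$, and $S,T\subseteq Q$. Consider the $k$-valued joint choices on $\mathfrak M$ that are both $S$-separable and $T$-separable.*

*(i) They are all $(S\cap T)$-separable if and only if the following holds: any two menus of $\mathfrak M$ that agree on $S\cap T$, and have an active dimension there, are joined by a sequence in $\mathfrak M$ whose consecutive terms agree on $S$ or on $T$.*

*(ii) If $k=1$, they are all $(S\cup T)$-separable.*

*(iii) If $k\ge2$, they are all $(S\cup T)$-separable if and only if no two distinct menus of $\mathfrak M$ agree on $S\cup T$ and have active dimensions in both $S\setminus T$ and $T\setminus S$.*

*Proof.* Apply Theorem 1 with $\mathscr S=\{S,T\}$. Every $N\subseteq S\cap T$ lies in both members of $\mathscr S$, which gives (i).

Now let two menus agree on $S\cup T$, and let $N\subseteq S\cup T$ be nonempty. If $N\subseteq S$ or $N\subseteq T$, the menus are $N$-linked in one step. This covers all singletons, and gives (ii). Otherwise $N$ meets both $S\setminus T$ and $T\setminus S$, and the menus are $N$-linked only if they are equal. Every such $N$ contains a pair with the same property. Since $\rho(k)\ge2$ for $k\ge2$, we obtain (iii). ∎

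**Example 1 (Connectivity and betweenness).** Let $n=3$, $S=\{1,2\}$, and $T=\{2,3\}$. Suppose all menus have the same active second component, and $M$ different components occur in each of the other two dimensions. The menus are then the edges of a bipartite graph with $2M$ vertices. Menus betweenness requires all $M^2$ edges. The intersection law holds exactly when the graph is connected, which is possible with $2M-1$ edges.

Theorem 1 refutes invalid implications one at a time. When menus are large enough, a single choice refutes all of them. This is an analogue of the Armstrong relations of database theory (Armstrong, 1974).

**Theorem 2.** *Suppose that $|A_q|\ge n$ for all $A\in\mathfrak M$ and $q\in Q$. For every family $\mathscr S$, there is a joint choice $c$ on $\mathfrak M$ such that $\operatorname{Sep}(c)$ consists exactly of the sets $R$ that satisfy Theorem 1(ii) with $k=\infty$.*

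*Proof.* Let $\mathscr R$ be the family of sets that violate the condition. Each $R\in\mathscr R$ has $1\le|R|\le n-1$. Menus that are $R$-linked are also $N$-linked for every nonempty $N\subseteq R$. So we can fix $A^R,B^R\in\mathfrak M$ that agree on $R$ and are not $R$-linked.

In each $Y\subseteq X_q$ with $|Y|\ge n$, label $n$ distinct items by $0,\dots,n-1$. Call $x\in E$ *$R$-marked* if $x_q$ has label $|R|$ in $E_q$ for all $q\in R$. Let $\mathscr R(E)$ consist of those $R\in\mathscr R$ for which $E$ is $R$-linked to $A^R$. Put
$$c(E)=\{x\in E: x\text{ is not }R\text{-marked for any }R\in\mathscr R(E)\}.$$
This set contains the alternative all of whose labels are $0$.

A point $z\in E_S$ lies in $\pi_Sc(E)$ if and only if it is not $R$-marked for any $R\in\mathscr R(E)$ with $R\subseteq S$. Indeed, such a point can be extended by items with label $0$.

If two menus agree on $S\in\mathscr S$, they are $R$-linked for every nonempty $R\subseteq S$. So the description just given is the same for both. Hence $c$ is $\mathscr S$-separable, and Theorem 1 shows that it is separable on every set outside $\mathscr R$.

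For $R\in\mathscr R$, consider the $R$-marked point of $\pi_R(A^R)=\pi_R(B^R)$. It is not $R'$-marked for any nonempty $R'\subsetneq R$. So it belongs to $\pi_Rc(B^R)$, but not to $\pi_Rc(A^R)$. Thus $R\notin\operatorname{Sep}(c)$. ∎

### Anchored domains

On a wide class of domains, the criterion depends only on $\mathscr S$, $R$ and $k$.

**Definition 4.** A domain $\mathfrak M$ is *anchored* if it contains a menu $O$, active in all dimensions, such that:

- $A_S\times O_{-S}\in\mathfrak M$ for all $A\in\mathfrak M$ and $S\subseteq Q$;
- for each $q\in Q$, some $O^q\in\mathfrak M$ differs from $O$ exactly in dimension $q$.

The complete domain is anchored. So is the domain $\{O,O^1,\dots,O^n\}$, although it violates menus betweenness for every pair of incomparable sets.

For a family $\mathscr S$, define
$$\operatorname{cl}_{\mathscr S}(N)=\bigcap\{S\in\mathscr S:N\subseteq S\},$$
where the empty intersection is $Q$.

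**Corollary 2.** *On an anchored domain, every $k$-valued $\mathscr S$-separable joint choice is $R$-separable if and only if*
$$\operatorname{cl}_{\mathscr S}(N)\subseteq R\quad\text{for all }N\subseteq R\text{ with }1\le|N|\le\rho(k).$$
*For stochastic choices, replace $\rho$ by $\rho^*$.*

*Proof.* Fix such an $N$, and put $I=\operatorname{cl}_{\mathscr S}(N)$. Starting from $A\in\mathfrak M$, go through the members $S$ of $\mathscr S$ that contain $N$. At each step, reset the components outside $S$ to those of $O$. This shows that $A$ is $N$-linked to $A_I\times O_{-I}$. If $I\subseteq R$, any two menus that agree on $R$ are therefore $N$-linked.

If instead there is $q\in I\setminus R$, then $O$ and $O^q$ agree on $R$. They are not $N$-linked, because every permitted step preserves the component in dimension $q$. Theorem 1 gives both directions. ∎

**Example 2 (The hierarchy of union laws).** Take an anchored domain and $\varnothing\ne R\subsetneq Q$, and let $\mathscr S$ consist of the proper subsets of $R$. Then $\mathscr S$-separability forces $R$-separability exactly when $|R|>\rho(k)$. For instance, if $n\ge4$, separability on $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ implies separability on $\{1,2,3\}$ for all $3$-valued choices, but not for all $4$-valued ones.

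## 3. Selective families and optimal tests

A *test* asks whether $c$ is $S$-separable for one set $S$, and returns yes or no. We count tests, and not the work needed to run each one.

**Definition 5.** A family $\mathscr S$ is *$r$-selective* if $\operatorname{cl}_{\mathscr S}(N)=N$ whenever $1\le|N|\le r$. Let $\operatorname{sel}_r(n)$ be the least size of such a family.

The selective families of CGPS correspond to $r=1$.

**Theorem 3.** *Consider the $k$-valued joint choices on an anchored domain, and put $r=\min\{\rho(k),n-1\}$. Let $0<\delta<1$.*

*(i) $\mathscr S$-separability implies separability if and only if $\mathscr S$ is $r$-selective.*

*(ii) Draw $S$ by including each dimension independently with probability $r/(r+1)$. Every nonseparable choice fails the test on $S$ with probability at least*
$$\frac{r^r}{(r+1)^{r+1}}>\frac1{e(r+1)}.$$
*Hence $\lceil e(r+1)\ln(1/\delta)\rceil$ independent tests produce a failure with probability at least $1-\delta$.*

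*(iii) Suppose that a procedure, possibly adaptive and randomized, runs at most $t$ tests. If it produces a failed test with probability at least $1-\delta$ on every nonseparable choice, then $t\ge(1-\delta)(r+1)$.*

*For stochastic choices, replace $\rho$ by $\rho^*$.*

*Proof.* (i) Apply Corollary 2 to all $R\subseteq Q$. For each $N$, the strongest requirement is the one with $R=N$, and it is automatic for $N=Q$.

(ii) If $c$ is not separable, then $\operatorname{Sep}(c)$ is not $r$-selective, by (i). So there are a set $N$ with $1\le|N|\le r$ and a dimension $q\notin N$ such that every member of $\operatorname{Sep}(c)$ containing $N$ also contains $q$. The test fails whenever $N\subseteq S$ and $q\notin S$. This event has probability
$$\Big(\frac r{r+1}\Big)^{|N|}\frac1{r+1}\ \ge\ \frac{r^r}{(r+1)^{r+1}}.$$
The remaining claims follow from $(1+1/r)^r<e$ and $1-p\le e^{-p}$.

(iii) Fix $P\subseteq Q$ with $|P|=r+1$. For $q\in P$, let
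$$\mathscr S_q=\{S\subseteq Q:S\cap P\ne P\setminus\{q\}\}.$$
Every member of $\mathscr S_q$ that contains $P\setminus\{q\}$ also contains $q$. By (i), there is a $k$-valued choice $c^q$ that is $\mathscr S_q$-separable but not separable.

Fix the random draws of the procedure, and list the at most $t$ sets that it tests when all answers are positive. It can produce a failed test on $c^q$ only if some listed set meets $P$ exactly in $P\setminus\{q\}$. This happens for at most $t$ values of $q$. Averaging over the random draws gives $(r+1)(1-\delta)\le t$. ∎

The number $\operatorname{sel}_r(n)$ is a classical quantity. Put $F_q=\{S\in\mathscr S:q\notin S\}$. Then $\mathscr S$ is $r$-selective exactly when no $F_q$ is covered by at most $r$ of the sets $F_p$ with $p\neq q$, that is, when these sets form an $r$-cover-free family. This gives three regimes.

- For $r=1$, Lemma 2 of CGPS shows that $\operatorname{sel}_1(n)$ is the least $t$ with $n\le\binom t{\lfloor t/2\rfloor}$.
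- For $2\le r\le\sqrt n$, the known bounds on cover-free families give
$$a\,\frac{r^2\log n}{\log r}\le\operatorname{sel}_r(n)\le b\,r^2\log n,$$
with absolute constants $a,b>0$ (D'yachkov and Rykov, 1982; Ruszinkó, 1994; Füredi, 1996).
- For $r=n-1$, an $r$-selective family must contain all the sets $Q\setminus\{q\}$, and these suffice. So unrestricted choices need exactly $n$ tests. For stochastic choices on product domains, the sufficiency of these $n$ conditions is standard (see Horodecki and Ramanathan, 2016).

Thus logarithmically many tests certify separability for every fixed finite $k$, and randomization removes the dependence on $n$. For $k=1$, each random test detects a violation with probability at least $1/4$, and $(3/4)^{17}<0.01$.

## 4. Rationalizability and families of separable sets

In this section all joint choices are complete and deterministic. For an asymmetric relation $\succ$ on $X_Q$, let $\max(A,\succ)$ be the set of all $x\in A$ such that $y\succ x$ for no $y\in A$. We say that $c$ *maximizes* $\succ$ if $c(A)=\max(A,\succ)$ for all $A$.

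Following CGPS, write $x\succsim^cy$ if $x$ is selected from some menu that contains $y$. Let $\succ^c$ be the asymmetric part of this relation. Call $c$ *rationalizable* if it maximizes $\succ^c$; we impose no further condition on $\succ^c$. Selected alternatives are always $\succ^c$-maximal. So $c$ is rationalizable if and only if, for each $x\in A\setminus c(A)$, some $y\in A$ satisfies $y\succ^cx$.

A choice that maximizes a strict partial order $\succ$ is rationalizable. Indeed, each rejected $x\in A$ has some $y\in c(A)$ with $y\succ x$, and $x$ is never selected when $y$ is available.

### Which families occur

Fix a surjection $h_q\colon X_q\to\{0,1\}$ for each $q$. For $x\in X_S$, put $[x]=\{q\in S:h_q(x_q)=1\}$. A *semiorder* (Luce, 1956) is a relation of the form $y\succ x\iff u(y)>u(x)+1$, for some real function $u$.

**Theorem 4.** *For any given sets $X_q$, the following are equivalent for a family $\mathscr F$ of subsets of $Q$:*

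*(i) $\mathscr F$ contains $\varnothing$ and $Q$, and is closed under intersection;*

*(ii) $\mathscr F=\operatorname{Sep}(c)$ for some complete joint choice $c$;*

*(iii) $\mathscr F=\operatorname{Sep}(c)$ for some complete joint choice $c$ that maximizes a strict partial order.*

*Moreover, if (i) holds, there are finite sets $X_q$, depending on $\mathscr F$, for which the order in (iii) can be taken to be a semiorder.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Corollary 2. Assume (i), and write $\operatorname{cl}=\operatorname{cl}_{\mathscr F}$. Then $\operatorname{cl}(R)=R$ exactly when $R\in\mathscr F$.

(i)$\Rightarrow$(iii): Define
$$y\succ x\iff [y]\subseteq[x]\ \text{ and }\ \operatorname{cl}([x]\setminus[y])\not\subseteq[x].$$
This relation is irreflexive because $\operatorname{cl}(\varnothing)=\varnothing$. If $z\succ y\succ x$, then $[z]\subseteq[y]\subseteq[x]$, and the monotonicity of $\operatorname{cl}$ gives $z\succ x$. Let $c$ maximize $\succ$.

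For a menu $A$, put $L=\{q:h_q(A_q)=\{1\}\}$. This is the smallest of the sets $[y]$ with $y\in A$. Therefore
$$c(A)=\{x\in A:\operatorname{cl}([x]\setminus L)\subseteq[x]\}.$$
We claim that, for $S\in\mathscr F$,
$$\pi_Sc(A)=\{z\in A_S:\operatorname{cl}([z]\setminus L)\subseteq[z]\}.\tag{2}$$
If $x\in c(A)$, then
$$\operatorname{cl}([x_S]\setminus L)\subseteq\operatorname{cl}([x]\setminus L)\cap S\subseteq[x_S].$$
Conversely, extend a point $z$ of the right side of (2) to some $x\in A$ with $[x]\setminus S=L\setminus S$. Then $[x]\setminus L=[z]\setminus L$, so $x\in c(A)$. This proves (2). Its right side depends only on $A_S$, so $S\in\operatorname{Sep}(c)$.

Now let $R\notin\mathscr F$, and take $a,b\in X_Q$ with $[a]=\varnothing$ and $[b]=Q$. The alternative $b$ is selected from $X_R\times\{b_{-R}\}$. The alternative $(b_R,a_{-R})$ is rejected from $X_R\times\{a_{-R}\}$, because $\operatorname{cl}(R)\not\subseteq R$. Hence $R\notin\operatorname{Sep}(c)$.

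*Semiorders.* We construct additive costs for which certain differences equal the threshold exactly, and then perturb them. Let $\mathscr R$ consist of the subsets of $Q$ that are not in $\mathscr F$. For $R\in\mathscr R$, pick $q(R)\in\operatorname{cl}(R)\setminus R$. Introduce a symbol $a^R$ for each $R\in\mathscr R$, and put
$$X_i=\{0,*\}\cup\{a^R:R\in\mathscr R,\ i\in R\}.$$

Let $W$ be the set of systems of costs $w_i\colon X_i\to\mathbb R$ such that $w_i(0)=0$, all other costs are positive, and
$$\sum_{i\in R}w_i(a^R)=1\quad\text{for all }R\in\mathscr R.$$
Write $w(x)=\sum_iw_i(x_i)$. The set $W$ is a nonempty relatively open subset of an affine space. So we can fix $w\in W$ with the following property: each of the finitely many equations $w(x)-w(y)=0$ and $w(x)-w(y)=1$ holds at $w$ only if it holds throughout $W$.

This has two consequences. First, each $w_i$ is injective. Indeed, only the item $0$ has zero cost, and among any two other items of $X_i$, one has a cost that can be varied within $W$ while the other stays fixed.

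Second, suppose that $w(x)-w(y)=1$. Within $W$ we can vary $w_i(*)$ freely, and we can transfer cost between $w_i(a^R)$ and $w_j(a^R)$ for $i,j\in R$. Hence:

- (a) $x$ and $y$ have the item $*$ in the same dimensions;
- (b) for each $R\in\mathscr R$, the number $\mathbf 1[x_i=a^R]-\mathbf 1[y_i=a^R]$ is the same for all $i\in R$.

Let $f_R(x)=1$ if $x_{q(R)}=*$ and $x_i=a^R$ for all $i\in R$, and let $f_R(x)=0$ otherwise. Put $f=\sum_{R\in\mathscr R}f_R$. Choose $\varepsilon>0$ so that $\varepsilon|\mathscr R|$ is smaller than every nonzero number of the form $|w(x)-w(y)|$ or $|w(x)-w(y)-1|$. Let $c$ maximize the semiorder given by $u=-w-\varepsilon f$.

In a menu $A$, the unique maximizer of $u$ is the alternative $y$ that has the cheapest item in each dimension. An alternative $x\in A$ is selected if and only if
$$w(x)-w(y)<1,\qquad\text{or}\qquad w(x)-w(y)=1\ \text{ and }\ f(x)\le f(y).\tag{3}$$

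Let $S\in\mathscr F$ and $z\in A_S$. By (3), we have $z\in\pi_Sc(A)$ if and only if $x=(z,y_{-S})$ is selected, since every other extension of $z$ in $A$ costs strictly more. The difference $w(x)-w(y)$ depends only on $z$ and $A_S$. Suppose that it equals $1$, and consider $R\in\mathscr R$.

- If $R\not\subseteq S$, then $x$ and $y$ coincide in some dimension of $R$. So (a) and (b) give $f_R(x)=f_R(y)$.
- If $R\subseteq S$, then $q(R)\in\operatorname{cl}(R)\subseteq S$. So $f_R(x)-f_R(y)$ depends only on $z$ and $A_S$.

Thus condition (3) depends only on $z$ and $A_S$, and $S\in\operatorname{Sep}(c)$.

Finally, let $R\in\mathscr R$. Offer $\{0,a^R\}$ in each dimension of $R$, and a single item in each other dimension. The alternative $x$ that equals $a^R$ throughout $R$ satisfies $w(x)-w(y)=1$. If the single items are all $0$, then $f(x)=f(y)=0$ and $x$ is selected. If they are all $*$, then $f(x)>0=f(y)$ and $x$ is rejected. Hence $R\notin\operatorname{Sep}(c)$. ∎

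So maximizing a utility up to a threshold imposes no general law beyond closure under intersection. Exact maximization restores the union law, even when there are many ties.

**Theorem 5.** *For any given sets $X_q$, the following are equivalent for a family $\mathscr F$ of subsets of $Q$:*

*(i) $\mathscr F$ contains $\varnothing$ and $Q$, and is closed under intersection and union;*

*(ii) $\mathscr F=\operatorname{Sep}(c)$ for some complete single-valued joint choice;*

*(iii) $\mathscr F=\operatorname{Sep}(c)$ for some complete joint choice of the form $c(A)=\arg\max_Au$;*

*(iv) condition (iii) holds with $u$ injective.*

*Proof.* Condition (iv) implies (ii) and (iii), and (ii) implies (i) by Corollaries 1 and 2.

(iii)$\Rightarrow$(i): Only unions need attention. Let $S,T\in\operatorname{Sep}(c)$ and $x,x'\in c(A)$. The submenu $E=A_T\times\{x_{-T}\}$ contains the maximizer $x$, so $c(E)\subseteq c(A)$. By $T$-separability, $x'_T\in\pi_Tc(E)$. Hence $(x'_T,x_{-T})\in c(A)$.

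This proves that $c(A)=\pi_Tc(A)\times\pi_{-T}c(A)$. It follows that
$$\pi_{S\cup T}c(A)=\pi_Tc(A)\times\pi_{S\setminus T}c(A).$$
The first factor is determined by $A_T$, and the second by $A_S$. Thus $S\cup T\in\operatorname{Sep}(c)$.

(i)$\Rightarrow$(iv): We use a conditional lexicographic order, in the spirit of Boutilier et al. (2004). Put $U_q=\operatorname{cl}_{\mathscr F}(\{q\})$. List the distinct sets $U_q$ as $V_1,\dots,V_m$, in nondecreasing order of size. The blocks $P_j=\{q:U_q=V_j\}$ partition $Q$, and $P_j\subseteq V_j$. Each dimension of $V_j\setminus P_j$ lies in a block $P_i$ with $V_i\subsetneq V_j$, and hence with $i<j$.

Let $\sigma_j(x)\in\{0,1\}$ be the parity of $|[x]\cap V_j|$. Fix a linear order on each $X_{P_j}$. Rank alternatives lexicographically by
$$\big(\sigma_1(x),\,x_{P_1},\,\dots,\,\sigma_m(x),\,x_{P_m}\big),$$
with smaller entries preferred. This is a linear order, so it has an injective utility $u$.

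The best alternative $x$ of a menu $A$ is found block by block, and $x_{P_j}$ is determined by $A_{P_j}$ and $x_{V_j\setminus P_j}$. By induction on $j$, it is determined by $A_{V_j}$. If $S\in\mathscr F$, then $U_q\subseteq S$ for all $q\in S$, and so $S\in\operatorname{Sep}(c)$.

If $R\notin\mathscr F$, closure under union gives $q\in R$ and $p\in U_q\setminus R$. Let $q\in P_j$. Offer $X_q$ in dimension $q$ and a single item in each other dimension. All entries before $\sigma_j$ are constant on this menu, so the selected alternative has $\sigma_j=0$. Now replace the item in dimension $p$ by one with the opposite value of $h_p$. The selected item in dimension $q$ must change, and therefore $R\notin\operatorname{Sep}(c)$. ∎

### Checking rationalizability on fewer dimensions

A separable choice induces a joint choice $c_S$ on the dimensions in $S$, defined by $c_S(A_S)=\pi_Sc(A)$. Theorem 5 of CGPS states that a separable $c$ is rationalizable whenever the choices induced on the members of a selective family are.

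For multivalued choices this also needs a correction. The second choice in their Counterexample 3 is separable and not rationalizable. Yet both of its one-dimensional induced choices select every available item, and so they are rationalizable. The exact requirement is a covering condition.

**Theorem 6.** *Let $2\le k\le\infty$, and let $\mathscr S$ be a family of nonempty subsets of $Q$. The following are equivalent:*

*(i) a complete, separable, $k$-valued joint choice $c$ is rationalizable if and only if $c_S$ is rationalizable for all $S\in\mathscr S$;*

*(ii) every set of at most $k$ dimensions is contained in a member of $\mathscr S$.*

*The implication from (ii) to (i) also holds for $k=1$.*

*Proof.* (ii)$\Rightarrow$(i): For $z\in X_{-S}$, we have $c(A_S\times\{z\})=c_S(A_S)\times\{z\}$. Moreover,
$$x_S\succsim^{c_S}y_S\iff(x_S,z)\succsim^c(y_S,z).\tag{4}$$
For the forward direction, extend a witnessing menu by $\{z\}$. For the reverse direction, project a witnessing menu on $S$. These two facts show that if $c$ is rationalizable, then so is each $c_S$.

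Conversely, suppose that $c_S$ is rationalizable for all $S\in\mathscr S$, and let $x\in A\setminus c(A)$. For each element of $c(A)$, pick a dimension in which it differs from $x$. Some $S\in\mathscr S$ contains these at most $k$ dimensions, and then $x_S\notin c_S(A_S)$. So $y_S\succ^{c_S}x_S$ for some $y_S\in A_S$. By (4), the alternative $(y_S,x_{-S})\in A$ satisfies $(y_S,x_{-S})\succ^cx$. Hence $c$ is rationalizable.

(i)$\Rightarrow$(ii): If (ii) fails, some set $N$ of size $\min\{k,n\}\ge2$ is contained in no member of $\mathscr S$. Order each $X_q$ linearly, and call its first two items $0$ and $1$.

For a menu $A$, let $d$ have the first available item in every dimension, and put $F=\{q\in N:\{0,1\}\subseteq A_q\}$. For $q\in F$, obtain $d^q$ from $d$ by changing coordinate $q$ to $1$. Define
$$
c(A)=\begin{cases}\{d\}\cup\{d^q:q\in F\}&\text{if }F\ne N,\\ \{d^q:q\in N\}&\text{if }F=N.\end{cases}
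$$
This choice is $k$-valued. If $N\subseteq S$, then $\pi_Sc(A)$ is determined by $A_S$. If $N\not\subseteq S$, then in both cases
$$\pi_Sc(A)=\{d_S\}\cup\{d^q_S:q\in F\cap S\},$$
which is again determined by $A_S$. Thus $c$ is separable.

Let $S\in\mathscr S$, so that $N\not\subseteq S$. For $x\in A_S$, let $D$ be the set of $q\in S$ such that $A_q$ contains an item that precedes $x_q$. Then $x\in c_S(A_S)$ exactly when $D=\varnothing$, or $D=\{q\}$ with $q\in N$ and $x_q=1$. Passing to any menu that contains both $x$ and $d_S$ can only enlarge $D$. So if $x$ is rejected from $A_S$, it is rejected from all such menus, and $d_S\succ^{c_S}x$. Hence $c_S$ is rationalizable.

Finally, let $A$ offer $\{0,1\}$ in the dimensions of $N$, and $\{0\}$ elsewhere. The alternative $d=(0,\dots,0)$ is rejected. Take any $y\in A$. If $y_N\ne(1,\dots,1)$, then $d$ is selected from the smallest menu containing $d$ and $y$. If $y_N=(1,\dots,1)$, then $y$ is rejected from every menu containing $d$ and $y$, because $|N|\ge2$. In neither case does $y\succ^cd$ hold. So $c$ is not rationalizable, and (i) fails. ∎

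## 5. Conclusions

Whether separability on some sets of dimensions forces separability on another depends on two things: how the observed menus are linked, and how large choice sets may be. Theorem 1 describes this dependence exactly on every finite domain, for deterministic and for stochastic choices. On complete domains, closure under intersection is the only nontrivial restriction on the family of separable sets. Single-valuedness or exact utility maximization adds closure under union, and nothing else.

Two questions are left open. First, for $1<k<\infty$ we have found all valid implications, but we have not described which families equal $\operatorname{Sep}(c)$ for a single $k$-valued choice. Second, on incomplete domains the counterexamples in Theorem 1 need not be rationalizable. It would be useful to have an equally exact criterion for agents who are known to maximize a utility.
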